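# A Counting Proof of the Soundness of Lehmer Branch-and-Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that every optimum reported by Lehmer branch-and-price, Ataei's algorithm for bin packing and cutting stock, is correct. All numerical tests of the algorithm are instances of one inequality: a sum of $t$ terms, none above $M$, exceeds any one of them by at most $(t-1)M$. Its rules for perfect packings follow from the fact that a packing survives when two items of a bin are merged or an item is broken into pieces. The proof is self-contained and uses neither the Lehmer transform nor the linear relaxation.

## 1 Introduction

In bin packing and cutting stock, weighted items must be distributed among as few bins of a common capacity as possible. Most exact algorithms branch over the pattern formulation of Gilmore and Gomory [2]. Lehmer branch-and-price (LBP), due to Ataei [1], is such an algorithm. It combines several lower bounds, infeasibility tests, rules that delete patterns, and a combinatorial search for packings without waste.

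The main theorem about LBP is its soundness [1, Theorem 19]: a value reported as optimal is the optimum. The proof in [1], the only one we know, passes through the linear relaxation of a node. It rests on the Lehmer duals (Theorem 3), the budget identity and its version with cuts (Theorem 4 and Section 5), the bounds derived from them (Corollary 5) and the slack identity (Theorem 6). It also needs separate arguments for negative duals and Farkas rays, and three lemmas on perfect packings (Lemmas 11–13).

We prove the same theorem from two short lemmas. The point is to add up a score over the bins of one optimal packing and to leave the ceiling $M$ on that score free. Different ceilings then give the volume, Martello–Toth, Farley and Lagrangian bounds, the load window and reduced-cost fixing. The ceiling $M=0$ gives Farkas rays and the pricing rules. Since a packing uses each item exactly once, over-coverage never arises and the signs of the item duals do not matter.

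The ideas behind the two lemmas are old. The bound $\beta\le tM$ below is weak duality for a single integer solution. It underlies Farley's bound [3], the budget identity of [1] and the dual-feasible functions of Fekete and Schepers [4], whose description of the bound $L_2$ we borrow. Its form for one bin is Shaw's load rule [5] when the score is the weight, and reduced-cost fixing [6] when it is a dual value. Safe bounds from inexact duals were developed in [7, 8], and Boyer and Salazar-Aguilar [9] use them with exact demands and item duals of either sign. Breaking an item into pieces is the idea of Martello–Toth dominance [10], and the exchange rule for triples is due to da Silva et al. [11]. Following one improving solution through a run is standard, as in [1] and in proof systems such as [12]. Our contribution is only the reduction of all the rules of LBP to these two observations.

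Section 2 states and justifies the numerical tests, and Section 3 does the same for the perfect-packing rules. Section 4 proves the theorem, and Section 5 concludes. From [1] we take only the definition of the algorithm.

## 2 Counting Bins

This section derives every numerical test of LBP from one inequality.

An instance has $n$ item types with integer weights $0<w_i\le c$, demands $d_i\ge1$ and total weight $W=w^\top d$. A *pattern* is a nonzero integer vector $0\le a\le d$ with load $w^\top a\le c$, and $M_1$ is the largest load of a pattern. A *packing* is a list of patterns $a^1,\dots,a^t$, its bins, whose sum is exactly $d$. The least such $t$ is $z^*$. The covering formulation in [1] has the same optimum, because surplus copies can be discarded.

A *row* $(\varphi,\beta)$ consists of a real function on patterns and a real number. A packing *satisfies* it if $\sum_r\varphi(a^r)\ge\beta$. Every packing satisfies the *item row* $(\pi^\top a,\ \pi^\top d)$ for every $\pi\in\mathbb R^n$.

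**Lemma 1 (Counting).** *Let a packing with $t\le T$ bins satisfy $(\varphi,\beta)$, and let $\varphi\le M$ on its bins, where $M\ge0$. Then*

$$\beta\le tM\qquad\text{and}\qquad \varphi(a^r)\ge\beta-(T-1)M\quad\text{for every } r.$$

*Proof.* In $\beta\le\sum_r\varphi(a^r)$, bound all the terms by $M$, or all but one. ∎

A *node* of LBP consists of $f$ fixed bins, the instance that remains, a set $\mathcal A$ of permitted patterns, and a list of cuts and branching rows. At a node, the notation above refers to the remaining instance. If the incumbent has $\mathrm{UB}$ bins, we put

$$T=\mathrm{UB}-1-f,\qquad \sigma=TM_1-W.$$

A *cut* has the form $\sum_r\lfloor u^\top a^r\rfloor\le\lfloor u^\top d\rfloor$ with $u\ge0$. Every packing obeys it, since the left side is an integer not exceeding $u^\top d$. A *branching row* bounds the *count* $\sum_r h(a^r)$ from above or below, where $h$ is one of the indicators

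$$[a_i\ge1][a_j\ge1]\quad(i\ne j),\qquad [a_i\ge k],\qquad [a=a^\circ].$$

Upper bounds become rows by negation. A *solution* of the node is a packing that has its bins in $\mathcal A$ and satisfies the listed rows. A *dual row* $(v,b)$ is an item row plus nonnegative multiples of listed rows, so every solution satisfies it.

**Definition 1 (Tests).** LBP uses the following tests at a node.

(i) *Bounds.*

- The volume bound is $z_0=W/M_1$.
- For $0\le\alpha\le c/2$, let $g_\alpha(x)$ be $0$ if $x<\alpha$, $c$ if $x>c-\alpha$, and $x$ otherwise. The bound $L_2$ is the largest value of $\lceil\sum_i d_i\,g(w_i)/c\rceil$ over $g=g_\alpha$ and $g(x)=c\,[x>c/2]$. The choice $g=g_0$ gives $L_1$.
- For a dual row, pricing supplies $\bar\nu\ge0$ with $v\le1+\bar\nu$ on $\mathcal A$. The Farley bound is $b/(1+\bar\nu)$, and the Lagrangian bound is $b-U\bar\nu$ with $U\ge T+1$.

(ii) *Infeasibility tests.* Such a test succeeds in three cases.

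- The number $\sigma$ is negative.
- Some type occurs in no pattern of $\mathcal A$.
- A dual row has $v\le0$ on $\mathcal A$ and $b>0$ (a Farkas ray).

(iii) *Deletions from $\mathcal A$.*

- The load window deletes the patterns of load below $M_1-\sigma$.
- Given a dual row with $v\le1$ on $\mathcal A$, reduced-cost fixing deletes those with $1-v(a)>T-b$.
- A count bounded above by $0$, as for an "apart" pair or a cap on a type, deletes those with $h(a)=1$.
- A "together" pair, whose count is bounded below by $\max(d_i,d_j)$, deletes those that contain exactly one of its two types.

**Proposition 2 (Validity of the tests).** *Suppose that a node has a solution with $t\le T$ bins. Then every bound is at most $t$, no infeasibility test succeeds, and no deletion removes a bin of this solution.*

*Proof.* Apply Lemma 1 with the following data.

| Test | $\varphi(a)$ | $\beta$ | $M$ | Conclusion |
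|---|---|---|---|---|
| volume, $\sigma$, window | $w^\top a$ | $W$ | $M_1$ | $z_0\le t$, $\ \sigma\ge0$, $\ w^\top a^r\ge M_1-\sigma$ |
| $L_1$, $L_2$ | $\sum_i a_i\,g(w_i)$ | $\sum_i d_i\,g(w_i)$ | $c$ | $\lceil\beta/c\rceil\le t$ |
| Farley, Lagrangian | $v(a)$ | $b$ | $1+\bar\nu$ | $b\le t(1+\bar\nu)\le t+U\bar\nu$ |
| reduced cost | $v(a)$ | $b$ | $1$ | $1-v(a^r)\le T-b$ |
| Farkas ray | $v(a)$ | $b$ | $0$ | $b\le0$ |
| apart, cap | $-h(a)$ | $0$ | $0$ | $h(a^r)=0$ |
| together | $2h(a)-a_i-a_j$ | $0$ | $0$ | $a^r_i+a^r_j=2h(a^r)$ |

An uncovered type $i$ is the Farkas ray $(a_i,d_i)$. Only two lines of the table need a check.

In the second line, the ceiling holds for $g(x)=c\,[x>c/2]$ because a bin has at most one item heavier than $c/2$. It holds for $g_\alpha$ because an item heavier than $c-\alpha$ leaves room only for items lighter than $\alpha$, while $g_\alpha(x)\le x$ for $x\le c-\alpha$.

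In the last line, $2h(a)\le a_i+a_j$ for every pattern, and the row is satisfied because twice the count is at least $d_i+d_j$. ∎

**Remark 1.** The ceiling $v\le1+\bar\nu$ is a condition that the certification rule of [1] imposes on pricing. To meet it, LBP writes $v=\sum_s y_sh_s$, where the $h_s\ge0$ are item counts, indicators and cut coefficients. For a scale $K$ it then bounds the right side of

$$Kv\le\sum_s\lfloor Ky_s\rfloor h_s+\sum_s h_s$$

in integer arithmetic. A pattern with its own upper bound is skipped by the pricer and is brought under the ceiling by the multiplier of that bound.

## 3 Perfect Packings

This section treats the rules that LBP applies at a root with $\sigma=0$.

We keep $M_1$ at its root value and view an instance as a multiset $R$ of weights. A sub-multiset is a *full bin* if it weighs $M_1$, and $R$ is *perfect* if it can be partitioned into full bins. A *completion* of an item $i$ is a sub-multiset of $R\setminus\{i\}$ that forms a full bin with $i$. To *fix* a full bin $P$ is to pass to $R\setminus P$. To *merge* two items is to replace them by their sum.

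**Definition 2 (Rules).** Each rule selects an item $i$ and replaces $R$ by a list of children.

(i) *Completion.* There is one child for each full bin containing $i$, and it fixes that bin. This includes a dead item, with no child, and a forced bin, with one.

(ii) *Forced merge.* If every completion of $i$ contains $x$, the only child merges $i$ and $x$.

(iii) *Exchange.* If $P\ni i$ is a full bin and $|P\setminus B|\le1$ for every full bin $B\ni i$, the only child fixes $P$.

(iv) *Blocker branching.* Suppose that $P=\{i,x,y\}$ is a full bin, $S\subseteq R\setminus P$, and $i$ has no completion in $(R\setminus P)\setminus S$. One child fixes $P$, and for each $s\in S$ another merges $i$ and $s$.

A rule that produces a single child is a *reduction*. The search *refutes* $R$ once it has refuted all children of some rule applied to $R$, or when $R$ equals a multiset refuted earlier.

**Lemma 3 (Splitting).** *Every rule applied to a perfect multiset has a perfect child. Consequently no perfect multiset is refuted.*

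*Proof.* Partition $R$ into full bins and let $B$ be the bin of $i$. Merging two items of $B$ clearly leaves a perfect multiset.

So does fixing any full bin $P$ with $|P\setminus B|\le1$. Indeed, $R\setminus B$ is perfect. If $P\ne B$, then $P\setminus B$ is one item, of the same weight as $B\setminus P$. Hence $R\setminus P$ arises from $R\setminus B$ by breaking this item into the pieces $B\setminus P$, which can stay in its bin.

Each rule has a child of one of these two kinds. In (i) take $P=B$, and in (ii) and (iii) take the only child. In (iv), $B\setminus\{i\}$ contains either some $s\in S$, which gives a merge, or one of $x,y$, which gives $|P\setminus B|\le1$.

Thus the refutation of a perfect multiset would have to be preceded by the refutation of a perfect multiset, and there can be no first one. ∎

## 4 Certified Branch-and-Price

This section assembles the tests and rules into the algorithm and proves the theorem.

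LBP keeps an incumbent, a checked packing whose number of bins $\mathrm{UB}$ never increases. It starts from a root with $f=0$, all patterns permitted and no listed rows. The *node bound* is the largest value $f+\lceil\mathrm{LB}-\tau\rceil$ obtained so far at the node or at an ancestor. Here $0\le\tau<1$, and $\mathrm{LB}$ is a computed number not exceeding one of the bounds of Definition 1.

**Definition 3 (Steps).** Apart from improving the incumbent, LBP takes steps of four kinds at an open node.

(i) It computes a bound, adds a cut, or makes a deletion of Definition 1.

(ii) It replaces the node by two children, in which some count is at most $m$ and at least $m+1$, for an integer $m$. A child that requires copies of a pattern may hold them as fixed bins, subtracting their contribution from the demands and the rows.

(iii) At a root with $\sigma=0$, it applies reductions and takes the resulting instance as a fresh root, counting the fixed bins in $f$.

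(iv) It closes the node. This requires that the node bound be at least $\mathrm{UB}$, that an infeasibility test succeed, or that the node be a root with $\sigma=0$ whose instance the search refutes.

Optimality is reported only when every node still open, unresolved nodes included, has node bound at least $\mathrm{UB}$.

These steps cover Algorithm 1 and the certification rule of [1]. The test $\lceil\mathrm{LB}-\tau\rceil>T$ used there says that the node bound has reached $\mathrm{UB}$. The same is true once a packing that attains the node bound, or a perfect packing with $z_0$ bins, has been offered as incumbent. The remaining components only propose packings, choose multipliers or decide which step comes next. They include the heuristics, backdoor peeling, stabilization, the stopping rules and the entropic tools.

**Theorem 4 (Soundness).** *Every value $\mathrm{UB}$ that LBP reports as optimal equals $z^*$.*

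*Proof.* The incumbent is a packing, so $z^*\le\mathrm{UB}$. Suppose that $z^*<\mathrm{UB}$ at the end of the run, and hence throughout. Call a node *live* if its node bound is at most $z^*$ and it has a solution with $t=z^*-f$ bins. Such a solution has $t\le T$ at all times, so Proposition 2 applies to it. The initial root is live. We show that each step at a live node leaves a live open node.

(i) The solution survives every cut and deletion. A new bound has $\mathrm{LB}\le t$, so $f+\lceil\mathrm{LB}-\tau\rceil\le z^*$.

(ii) The count of the solution is an integer, so the solution passes to one child. Holding some of its bins as fixed does not change $f+t$.

(iii) As $\sigma=0$, the load window shows that all $t$ bins are full. The instance is therefore perfect, and by Lemma 3 so is the reduced instance. Its full bins and the newly fixed ones together weigh $tM_1$, so there are again $t$ of them, and the fresh root is live.

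(iv) The node cannot be closed. Its node bound is below $\mathrm{UB}$, and no infeasibility test succeeds. If it is a root with $\sigma=0$, its instance is perfect as in (iii), and Lemma 3 excludes a refutation.

The run thus ends with an open node whose bound is at most $z^*<\mathrm{UB}$, and optimality is not reported. ∎

## 5 Conclusion

The soundness of LBP needs one inequality about sums and one observation about breaking items. The proof never asks where the multipliers come from or in which order the steps are taken, so it applies to every algorithm built from the steps of Definition 3.

As in [1], the theorem concerns the specified algorithm, and it does not verify an implementation of its pricing, subset-sum or rounding routines. A natural next step is to check entire runs independently. By Proposition 2, every numerical decision could be logged in a single format, a row and a ceiling, and verified by one type of inference.
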